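# On the Attainment of the Cardano-Lyapunov Optimum for Two PDEs with Convection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belhadjoudja, Krstić, Maghenem and Witrant attached to their boundary feedback laws two costs whose minimum is formally $2mV(u_0)$, where $V$ is a multiple of the squared $L^2$ norm and $m\ge2$ is a gain. We ask whether any trajectory attains this value. For the viscous Burgers equation with reaction $\lambda u+\gamma u^3$, the Cardano-Lyapunov loop has a nonzero global solution, for some choice of the decay function $\alpha$, if and only if $\lambda$ is a Neumann–Dirichlet eigenvalue. For linear $\alpha$ it has none, and the optimal cost exceeds $2mV$ at every nonzero state. In that case we compute the leading term of the optimal cost at the origin, which has degree $2$, $5/3$ or $3/2$. For the linear counter-convection equation with linear $\alpha$, and with arbitrary switching between the two feedback laws, a nonzero global solution exists if and only if a separable one does. Without reaction, this happens for some viscosity and decay rate exactly when $m^2<2+2\sqrt2$. For both equations and every $\alpha$, the optimal cost exceeds $2mV$ on an open dense set.

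## I. Introduction and Main Results

Convection adds a cubic or quadratic power of the Dirichlet input to the energy balance of a parabolic PDE. The feedback laws of [1], [2] are roots of the resulting polynomial, and [2] derives their inverse optimality by completing a square. That computation holds along any closed-loop solution defined for all time. However, the input is the boundary value of the state, so each law is a nonlocal boundary condition, and such solutions need not exist. For two of the plants in [2], we study when they exist and what the optimal cost is when they do not.

### A. Problem Statement and Prior Work

Let $\epsilon>0$ and $\lambda\in\mathbb R$, and consider on $(0,1)$
$$u_t=\epsilon u_{xx}+\lambda u+N(u),\qquad u(0,t)=v(t),\quad u(1,t)=0. \tag{1}$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. On $H:=\{u\in H^1(0,1):u(1)=0\}$ we have
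$$\|u\|\le\|u\|_\infty\le\|u_x\|,\qquad \|u\|_\infty^2\le2\|u\|\,\|u_x\|. \tag{2}$$

A *trajectory* on $[0,T)$ is a pair $u\in C([0,T);L^2)\cap L^2_{loc}((0,T);H)$, $b\in L^2_{loc}(0,T)$ such that
$$\tfrac{d}{dt}\langle u,\psi\rangle=-\epsilon\langle u_x,\psi_x\rangle+\langle\lambda u+N(u),\psi\rangle+b\,\psi(0)\qquad\forall\psi\in H. \tag{3}$$
Its input is $v=u(0,\cdot)$, and $b$ is the flux $-\epsilon u_x(0,\cdot)$. It is *complete* if $T=\infty$. Classical solutions are trajectories, and no compatibility condition is imposed on the initial state $u_0$.

For the two plants below, $u_t\in L^2_{loc}((0,T);H')$. This justifies an energy identity $\dot V=\phi+g$. Fix $\alpha\in\mathcal K_\infty$ and $m\ge1$, and put $\theta:=|\phi|+\alpha(V)$.

**Example 1 (Burgers plant).** Let $N(u)=-(u^2)_x+\gamma u^3$ with $\gamma\in\mathbb R$, and set
$$V=\tfrac34\|u\|^2,\qquad \phi=\tfrac32\Big(\lambda\|u\|^2+\gamma\int_0^1u^4dx-\epsilon\|u_x\|^2\Big),$$
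$$g=\tfrac32bv+v^3,\qquad Q=m^3\theta+\tfrac1{\sqrt2}|b|^{3/2}.$$

**Example 2 (Counter-convection plant).** Let $N(u)=u_x$, and set
$$V=\|u\|^2,\quad \phi=2\lambda\|u\|^2-2\epsilon\|u_x\|^2,\quad g=2bv-v^2,\quad Q=m^2\theta.$$

We call a trajectory *closed-loop* if
$$g=-Q\quad\text{for almost every }t. \tag{4}$$
In Example 1, this is the Cardano-Lyapunov law $v=\kappa_c^*$ of [2]. In Example 2, it says that $v$ is one of the two roots $\kappa_q^*$ and $\beta-\kappa_q^*$ of [2], where $\beta=2b$, so every switching rule is covered. The case $m=1$ gives the laws of [1]. Equation (4) implies $\dot V\le-\alpha(V)$.

For $m\ge2$, the costs $\mathcal J_c$ and $\mathcal J_q$ of [2] both take the form
$$\mathcal J=\int_0^\infty\mathscr L\,dt,\qquad \mathscr L:=mQ-2m\phi+\frac{mg^2}{Q}, \tag{5}$$
with $0/0:=0$. Since $Q\ge4|\phi|$, we have $\mathscr L\ge mQ/2$ and $\mathscr L\ge|\dot V|$. A finite cost therefore forces $V\to0$, and the completed square of [2] reads
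$$\int_t^\infty\mathscr L=2mV(u(t))+m\int_t^\infty\frac{(Q+g)^2}{Q}. \tag{6}$$

Let $W(u_0)\in[0,\infty]$ be the infimum of $\mathcal J$ over all complete trajectories from $u_0$. By (6), $W\ge2mV$, and a complete trajectory costs $2mV(u_0)$ exactly when it is closed-loop. Our question is: *is $2mV$ attained, and if not, what is $W$?*

Cubic boundary feedback for Burgers' equation goes back to [8], and the quadratic-root law to [13]. Closed-loop well-posedness is left open in [1, Remark 2] and is not examined in [2]. The later paper [3] records this difficulty and obtains complete solutions, in a region of attraction, for different laws that contain no state norms. That a Lyapunov design for a PDE need not yield global solutions is stressed in [7]. A related limitation appears in [11], where linear wall feedback cannot suppress transient energy growth in a linearized channel flow. We know of no earlier existence criterion for (4), and of no computation of $W$.

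### B. Main Results

The eigenfunctions and eigenvalues of $-\epsilon\partial_x^2$ with $u_x(0)=u(1)=0$ are
$$e_n=\sqrt2\cos\big((n-\tfrac12)\pi x\big),\qquad \mu_n=\epsilon\pi^2(n-\tfrac12)^2,\qquad n\ge1.$$
Put $\sigma_n:=\lambda-\mu_n$. Throughout, $a$ is a positive constant.

**Theorem 1.** *Consider the Burgers plant with $m\ge1$. A nonzero complete closed-loop trajectory exists for some $\alpha\in\mathcal K_\infty$ if and only if $\lambda\in\{\mu_1,\mu_2,\dots\}$. Every such trajectory satisfies $\liminf_{t\to\infty}t\|u(t)\|>0$. In particular, if $\alpha(V)=aV$, there is none for any $\lambda$.*

**Theorem 2.** *Consider the Burgers plant with $m\ge2$ and $\alpha(V)=aV$. There is $V_*>0$ such that*
$$W(u_0)\ge2mV(u_0)+\tfrac12m^4\min\{V(u_0),V_*\}\qquad\forall u_0\in L^2. \tag{7}$$
*Moreover, $W(u_0)=W_0(u_0)+o(\|u_0\|^p)$ as $\|u_0\|\to0$, where $p$ and $W_0$ are as follows.*

*(i) If $\lambda<\mu_1$, then $p=2$ and*
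$$W_0=(2m+m^4)V(u_0)+m^4aP(u_0),\qquad P(u):=\frac38\sum_{n\ge1}\frac{\langle u,e_n\rangle^2}{\mu_n-\lambda}.$$

*(ii) If $\lambda=\mu_1$, then $p=5/3$ and*
$$W_0=K|\langle u_0,e_1\rangle|^{5/3},\qquad K:=\frac{9m^2}{10\sqrt2}\Big(\frac{3a}4\Big)^{1/3}.$$

*(iii) If $\mu_\ell<\lambda\le\mu_{\ell+1}$ with $\ell\ge1$, then $p=3/2$ and $W_0=2^{-5/4}mM^{3/2}$, where*
$$M:=\max\Big\{\sum_{n\le\ell}h_n\langle u_0,e_n\rangle\ :\ \int_0^\infty\Big|\sum_{n\le\ell}h_ne^{-\sigma_nt}\Big|^3dt=1\Big\}.$$

For the counter-convection plant and $\eta>0$, define
$$U_\eta=e^{-x/(2\epsilon)}\sin(\eta(1-x)),\quad \omega_\eta=\epsilon\eta^2+\frac1{4\epsilon}-\lambda,\quad G(\eta)=-\frac{\epsilon\eta\sin2\eta}{\|U_\eta\|^2}.$$

**Theorem 3.** *Consider the counter-convection plant with $m\ge1$ and $\alpha(V)=aV$. A nonzero complete closed-loop trajectory exists if and only if*
$$G(\eta)=m^2\big(|G(\eta)-2\omega_\eta|+a\big) \tag{8}$$
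*has a root $\eta>0$. In that case $\pm e^{-\omega_\eta t}U_\eta$ are such trajectories.*

*If $\lambda\le a/2$ and $m^2\ge2+2\sqrt2$, there is no root for any $\epsilon$. If $\lambda=0$ and $m^2<2+2\sqrt2$, there is a root for suitable $\epsilon$ and $a$.*

**Theorem 4.** *Consider either plant, with $m\ge1$ and any $\alpha\in\mathcal K_\infty$. No closed-loop trajectory, however short, starts from a nonzero element of $C_c^\infty(0,1)$. There is an open dense subset of $L^2$ from which no complete closed-loop trajectory starts. If $m\ge2$, then $W>2mV$ on this set.*

**Remark 1.** The identity (6) from [2], and the lower bound it gives, remain valid. What fails for these plants is the conclusion that $2mV$ is the minimum. We do not treat the weighted-norm example of [2] or the plant of [13].

### C. Examples

**Example 3 (A hole around the origin).** For the Burgers plant with $\lambda=\gamma=0$, inequality (12) below gives $\frac32m^3\epsilon\|u_x\|^2\le4\|u\|\|u_x\|^2$. Hence no state with $0<\|u\|<\frac38m^3\epsilon$ satisfies the Cardano-Lyapunov boundary condition. The feedback drives the state towards a ball that it cannot enter.

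**Example 4 (The simulation in [1]).** There $\lambda=0$, $\gamma=0.01$ and $m=a=1$. By Theorem 1, the continuous closed loop has no nonzero complete solution.

**Example 5 (Asymptotically optimal laws).** In the setting of Theorem 2, the proof shows that the following boundary conditions achieve the cost $W_0+o(\|u_0\|^p)$:
$$u_x(0)=0\quad(\lambda<\mu_1),\qquad\quad \epsilon u_x(0)=\tfrac3{\sqrt2}\sigma_1\langle u,e_1\rangle\quad(\mu_1<\lambda<\mu_2).$$
In the first case the cost is best served, to leading order, by insulating the boundary, and $W_0\ge5\cdot2mV$. In the second case the unstable eigenvalue $\sigma_1$ is moved to $-2\sigma_1$, whatever $m$ and $a$ are.

## II. Proof of the Main Results

Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on the plant and the design parameters. Pointwise statements in time hold almost everywhere.

### A. Proof of Theorem 1

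We first show that the feedback is almost a Neumann condition near the origin. We then deduce the resonance, and finally construct a solution at resonance.

#### Step 1. The Feedback near the Origin

Put $r=\sqrt{|b|/2}$, so that $Q=m^3\theta+2r^3$. The arithmetic–geometric mean inequality gives
$$|g|\le3r^2|v|+|v|^3\le2r^3+2|v|^3. \tag{9}$$
By (2), whenever $\|u\|$ is small enough,
$$\|u_x\|^2\le C(|\phi|+\|u\|^2),\qquad\|N(u)\|_{L^1}\le C\|u\|\|u_x\|. \tag{10}$$
By (3), the coefficients $z_n=\langle u,e_n\rangle$ of any trajectory satisfy
$$\dot z_n=\sigma_nz_n+\sqrt2\,b+\langle N(u),e_n\rangle. \tag{11}$$

In closed loop, $|g|=m^3\theta+2r^3$. The first inequality in (9) then forces $r\le2|v|$, and the second bounds $\theta$. Thus
$$|b|\le8v^2,\qquad m^3\theta\le2|v|^3\le4\|u\|\|u_x\|^2. \tag{12}$$
Let $y=\|u\|$. By (10) and (12), there is $y_0>0$ such that, for $y\le y_0$,
$$\|u_x\|\le Cy,\qquad|b|+\|N(u)\|_{L^1}\le Cy^2,\qquad|\dot V|\le Cy^3. \tag{13}$$

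#### Step 2. Resonance is Necessary

Take a nonzero complete closed-loop trajectory. Since $\dot V\le-\alpha(V)$, the function $y$ decreases to zero. Choose $t_0$ with $0<y(t_0)\le y_0$. By (13), $|\dot y|\le Cy^2$ after $t_0$, so
$$y(t)\ge\big(y(t_0)^{-1}+C(t-t_0)\big)^{-1}.$$
This proves the lower bound. It excludes $\alpha(V)=aV$, which would force exponential decay.

We now normalize the solution, as in [5]. By (11) and (13), the functions $w_n=z_n/y$ satisfy
$$\dot w_n=\sigma_nw_n+O(y),\qquad\sum_nw_n^2=1,\qquad\sum_n\mu_nw_n^2\le C.$$
Suppose that every $\sigma_n$ is nonzero. Since $w_n$ is bounded and $y\to0$, variation of constants gives $w_n\to0$ for each $n$. The last bound makes the tails of $\sum w_n^2$ uniformly small. Hence $\sum w_n^2\to0$, a contradiction.

#### Step 3. Resonance is Sufficient

Let $\lambda=\mu_n$ and impose $b=0$. The operator $\epsilon\partial_x^2+\lambda$ on $\mathcal D=\{u\in H^2:u_x(0)=u(1)=0\}$ is self-adjoint and bounded above. It has compact resolvent and kernel $\mathbb Re_n$. The map $N:\mathcal D\to H$ is smooth and vanishes to second order at zero.

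The center manifold theorem [6, Ch. 2] therefore gives a $C^2$ curve $U(z)=ze_n+\Psi(z)$ in $\mathcal D$, with $\Psi\perp e_n$ and $\Psi(0)=\Psi'(0)=0$, such that $U(z(t))$ is a trajectory whenever $z$ is small and
$$\dot z=\langle N(U(z)),e_n\rangle=\tfrac{4\sqrt2}3z^2+O(|z|^3).$$
For small $z(0)<0$, the solution exists for all time and increases to zero.

Along the curve, $v=\sqrt2z+O(z^2)$, $dv/dz=\sqrt2+O(|z|)$, and
$$\phi=\tfrac32\Big(\lambda\|\Psi\|^2-\epsilon\|\Psi_x\|^2+\gamma\int_0^1U^4dx\Big),\qquad \frac{d\phi}{dz}=O(|z|^3).$$
Hence both $V(U(z))$ and $h(z):=-m^{-3}v^3-|\phi|$ decrease strictly to zero on $[z(0),0]$, provided $|z(0)|$ is small. Define $\alpha(V(U(z))):=h(z)$, and extend $\alpha$ affinely to a $\mathcal K_\infty$ function. Then $g=v^3=-m^3\theta=-Q$. ∎

### B. Proof of Theorem 2

We bound the cost of an arbitrary trajectory from below. We then match the bound by correcting trajectories of the linearized plant. Here
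$$\mathscr L=\tfrac m{\sqrt2}|b|^{3/2}+m^4aV+\big(m^4|\phi|-2m\phi\big)+mg^2/Q, \tag{14}$$
and all four terms are nonnegative. Time integrals are over $(0,\infty)$, and $\delta:=\|u_0\|$.

#### Step 1. A Priori Estimates

Let $X$ be the space of $u\in C([0,\infty);L^2)\cap L^2(0,\infty;H)$ with finite norm
$$\|u\|_X^2:=\sup_t\|u\|^2+\int\|u_x\|^2.$$
Put $E(u,b):=\|u\|_X^2+\int|b|^{3/2}$. By (2), $\int\|u\|_\infty^3\le2E^{3/2}$. For small $E$, Hölder's inequality and (10) then give
$$\int|b|\,\|u\|_\infty+\int|g|\le CE^{7/6},\qquad\int\|N(u)\|_{L^1}\le C\|u\|_X^2. \tag{15}$$

Let a complete trajectory have small cost $\mathcal J$. By (6), $2mV(u(t))\le\mathcal J$ for all $t$. Thus (10) gives $\|u_x\|^2\le C\theta$, and $\mathscr L\ge mQ/2$ gives $E\le C\mathcal J$.

#### Step 2. Lower Bounds

The third term of (14) is at least $-(m^4+2m)\phi$, and $-\int\phi=V(u_0)+\int g$. For small $\mathcal J$, we obtain
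$$\mathcal J\ge(m^4+2m)V(u_0)+m^4a\int V-C\mathcal J^{7/6}. \tag{16}$$
Consequently there is $V_*>0$ such that every complete trajectory with $V(u_0)\le V_*$ costs at least $(2m+m^4/2)V(u_0)$.

For any trajectory of finite cost, choose $t_1$ with $V(u(t_1))=\min\{V(u_0),V_*\}$. By (6),
$$\mathcal J-2mV(u_0)\ge\int_{t_1}^\infty\mathscr L-2mV(u(t_1))\ge\tfrac12m^4V(u(t_1)).$$
This proves (7).

We next show that, for small $\mathcal J$,
$$W_0(u_0)\le\mathcal J+C\mathcal J^{7/6}. \tag{17}$$

In case (i), equation (11) and $\sum\sigma_n^{-2}<\infty$ give
$$|\dot P+V|\le C\|u\|\big(|b|+\|N(u)\|_{L^1}\big).$$
Hence $\int V=P(u_0)+O(\mathcal J^{7/6})$, and (16) yields (17).

In case (ii), the arithmetic–geometric mean inequality gives
$$\tfrac m{\sqrt2}|b|^{3/2}+\tfrac34m^4az_1^2\ \ge\ \tfrac53K|z_1|^{2/3}\sqrt2\,|b|. \tag{18}$$
Since $\sigma_1=0$, it follows that
$$\mathscr L\ge-\tfrac d{dt}K|z_1|^{5/3}-C|z_1|^{2/3}\|N(u)\|_{L^1}.$$
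The last term has integral $O(\mathcal J^{4/3})$, which gives (17).

In case (iii), each $z_n$ is bounded, so
$$z_n(0)=-\int e^{-\sigma_nt}\big(\sqrt2\,b+\langle N(u),e_n\rangle\big)dt,\qquad n\le\ell.$$
The admissible vectors $(h_n)$ form a compact set. Hölder's inequality therefore gives
$$M\le\sqrt2\|b\|_{L^{3/2}}+C\mathcal J\le\sqrt2\,(\sqrt2\mathcal J/m)^{2/3}+C\mathcal J,$$
and (17) follows.

Applying (17) to any trajectory with $\mathcal J<W_0$, we conclude that $W\ge W_0-CW_0^{7/6}$ for small $\delta$. Since $W_0=O(\delta^p)$, this is the required lower bound.

#### Step 3. From Linear to Nonlinear Trajectories

Let $(\bar u,\bar b)$ be a complete trajectory from $u_0$ of (1) with $N=0$. Suppose that $\bar E:=E(\bar u,\bar b)$ is small, and put $\phi_0(u):=\frac32\sum\sigma_n\langle u,e_n\rangle^2$. We claim that
$$W(u_0)\le\int\Big(\tfrac m{\sqrt2}|\bar b|^{3/2}+m^4aV(\bar u)+(m^4+2m)|\phi_0(\bar u)|\Big)+C\bar E^{7/6}. \tag{19}$$

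We use modal pole placement, as in [12]. The finitely many equations $\dot z_n=\sigma_nz_n+\sqrt2b$ with $\sigma_n\ge0$ form a controllable system, because the $\sigma_n$ are distinct. Choose a linear feedback $F$ of these modes that makes this system Hurwitz. Take $F=0$ if there are no such modes.

Let $w=Sf$ solve $w_t=\epsilon w_{xx}+\lambda w+f$ with flux $Fw$, with $w(1,t)=0$, and with zero initial state. Then
$$\|Sf\|_X\le C\|f\|_{L^2(0,\infty;L^1)}.$$
For the controlled modes, this follows from the Hurwitz property. For the others it is the usual energy estimate, since $\epsilon\|w_x\|^2-\lambda\|w\|^2\ge c\|w_x\|^2$ on their span.

On the unit ball of $X$,
$$\|N(u)-N(\tilde u)\|_{L^2(0,\infty;L^1)}\le C(\|u\|_X+\|\tilde u\|_X)\|u-\tilde u\|_X.$$
By contraction, $w=SN(\bar u+w)$ has a solution with $\|w\|_X\le C\bar E$. Then $u=\bar u+w$, $b=\bar b+Fw$ is a complete trajectory of the Burgers plant.

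By (15), the controlled modes of $w$ are forced by a term of size $O(\bar E)$ in $L^1(0,\infty)$. Young's convolution inequality gives $\|Fw\|_{L^{3/2}}\le C\bar E$. Therefore $E(u,b)\le C\bar E$, and
$$\int|b|^{3/2}\le\int|\bar b|^{3/2}+C\bar E^{4/3},$$
$$\int\big(|V(u)-V(\bar u)|+|\phi(u)-\phi_0(\bar u)|\big)\le C\bar E^{3/2}.$$
Finally, $2|v|^3\le4\|u\|\|u_x\|^2\le m^3\theta$ for small $\|u\|$. So (9) gives $|g|\le Q$, and $\int g^2/Q\le\int|g|\le C\bar E^{7/6}$. This proves (19).

#### Step 4. Choice of the Linear Trajectory

In every case, the component of $\bar u$ on the modes with $\sigma_n<0$ has $X$-norm at most $C(\delta+\|\bar b\|_{L^2})$.

In case (i), take $\bar b=0$. Then $\frac d{dt}V(\bar u)=\phi_0(\bar u)\le0$ and $\int V(\bar u)=P(u_0)$. The integral in (19) equals $W_0$, and $\bar E=O(\delta^2)$.

In case (ii), take
$$\bar b=-m^2(3a/\sqrt2)^{2/3}|\bar z_1|^{1/3}\bar z_1.$$
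Then $\bar z_1$ tends monotonically to zero, and (18) is an equality. Its left side therefore integrates to $W_0$. Also $\int\bar b^2=\int|\bar b\,\dot{\bar z}_1|/\sqrt2=O(\delta^{7/3})$. Hence the integral in (19) is $W_0+O(\delta^2)$, and $\bar E=O(\delta^{5/3})$.

In case (iii), we use minimum-norm duality [10]. Let $h=\sum_{n\le\ell}h_ne^{-\sigma_nt}$ realize $M$. The Lagrange conditions are
$$\langle u_0,e_n\rangle=M\int e^{-\sigma_nt}|h|h\,dt,\qquad n\le\ell.$$
Take $\bar b=-M|h|h/\sqrt2$, so that $\frac m{\sqrt2}\int|\bar b|^{3/2}=W_0$. For $n\le\ell$,
$$\bar z_n(t)=-\sqrt2\int_t^\infty e^{\sigma_n(t-t')}\bar b(t')\,dt'=O(\delta e^{-2\sigma_\ell t}).$$
If $\lambda<\mu_{\ell+1}$, then $\|\bar u\|_X=O(\delta)$, and (19) gives $W\le W_0+O(\delta^{7/4})$.

If $\lambda=\mu_{\ell+1}$, we must also remove the neutral mode. On $C_c^\infty(0,\infty)$ with the $L^{3/2}$ norm, the functional $\chi\mapsto\int\chi$ is unbounded. It stays unbounded on the common kernel of finitely many bounded functionals. So, for each $\nu\in(0,1)$, there is such a $\chi$ with
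$$\int\chi=1,\qquad\int e^{-\sigma_nt}\chi=0\quad(n\le\ell),\qquad\|\chi\|_{L^{3/2}}\le\nu.$$
Add to $\bar b$ the multiple of $\chi$ that makes $\sqrt2\int\bar b=-\langle u_0,e_{\ell+1}\rangle$. Its coefficient is $O(\delta)$, uniformly in $\nu$. Now $\bar z_{\ell+1}$ also decays exponentially, and $\|\bar u\|_X\le C_\nu\delta$. By (19), for small $\delta$,
$$W\le W_0+C\nu\delta^{3/2}+C_\nu\delta^{7/4}.$$
Since $\nu$ is arbitrary, the proof is complete. ∎

### C. Proof of Theorem 3

The main point is necessity. We show that, when (8) has no root, a strict inequality holds on all complex modes. A frequency-domain argument in the spirit of [9] then excludes every nonzero trajectory.

#### Step 1. Separable Solutions

The function $e^{-\omega_\eta t}U_\eta$ is a trajectory. At $t=0$ it has $g=\epsilon\eta\sin2\eta$. Thus $g=-G(\eta)V$ and $\phi=(G(\eta)-2\omega_\eta)V$ along it, so it is closed-loop exactly when (8) holds. This proves sufficiency.

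In the rest of this step and in Steps 2 and 3, assume that (8) has no root. Since $G<0$ for small $\eta$, continuity gives
$$G<m^2(|G-2\omega_\eta|+a)\qquad\forall\eta>0. \tag{20}$$
Put $\underline\omega=m^2a/2$. We claim that $G(\eta)<2\omega_\eta$ whenever $\omega_\eta\ge\underline\omega$. Otherwise, since $G=O(\eta)$ at infinity, some $\eta'\ge\eta$ would satisfy $G(\eta')=2\omega_{\eta'}\ge m^2a$, contradicting (20). Hence
$$(1+m^2)G(\eta)<m^2(2\omega_\eta+a)\qquad\text{whenever }\omega_\eta\ge\underline\omega. \tag{21}$$

#### Step 2. Complex Modes

For real $\omega$ and complex-valued $U\in H$, define
$$B_\omega(U):=-(1+m^2)\phi(U)+(m^2a-2\omega)\|U\|^2.$$
Equivalently,
$$B_\omega(U)=2\epsilon(1+m^2)\big(\|U'\|^2-\Lambda_\omega\|U\|^2\big),\qquad\epsilon\Lambda_\omega:=\lambda+\frac{\omega-\underline\omega}{1+m^2}.$$

Given $s\in\mathbb C$, write $s=\epsilon\zeta^2-\frac1{4\epsilon}+\lambda$, with $\zeta=\xi+i\eta$ and $\eta\ge0$. Put $\omega=-\operatorname{Re}s=\omega_\eta-\epsilon\xi^2$. The solutions of $\epsilon Z''+Z'+\lambda Z=sZ$ with $Z(1)=0$ are the multiples of
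$$Z_s=e^{-x/(2\epsilon)}\,\frac{\sinh(\zeta(1-x))}{\zeta},$$
which depends continuously on $s$, including at $\zeta=0$.

The energy identity reads $-2\omega\|Z_s\|^2=\phi(Z_s)+g_s$. Using $|\sinh\zeta y|^2=\sinh^2\xi y+\sin^2\eta y$, we find
$$|\zeta|^2g_s=\epsilon(\xi\sinh2\xi+\eta\sin2\eta),\qquad\|\zeta Z_s\|\ge\|U_\eta\|.$$
Eliminating $\phi$ gives
$$B_\omega(Z_s)=(1+m^2)g_s+m^2(2\omega+a)\|Z_s\|^2.$$

Let $\omega\ge\underline\omega$ and $\zeta\ne0$. Since $\xi\sinh2\xi\ge2\xi^2$ and $\|U_\eta\|\le1$,
$$|\zeta|^2B_\omega(Z_s)\ge2\epsilon\xi^2+\big[m^2(2\omega_\eta+a)-(1+m^2)G(\eta)\big]\|U_\eta\|^2,$$
where the last term is absent if $\eta=0$. By (21), $B_\omega(Z_s)>0$. The same holds for $\zeta=0$, where $g_s=2\epsilon$.

We now make this inequality uniform. We have $|\cosh\zeta y|^2-|\sinh\zeta y|^2=\cos2\eta y$, and
$$\int_0^1e^{-x/\epsilon}\cos(2\eta(1-x))\,dx=o(\|\zeta Z_s\|^2)\qquad\text{as }|\zeta|\to\infty.$$
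Indeed, if $|\xi|\to\infty$, the norm diverges. If $\eta\to\infty$, the integral tends to zero while the norm stays bounded below. It follows that $\|Z_s'\|\sim|\zeta|\|Z_s\|$.

The continuous ratio $\Lambda_\omega\|Z_s\|^2/\|Z_s'\|^2$ thus has upper limit at most $1/(1+m^2)$ as $|s|\to\infty$. It is less than $1$ when $\omega\ge\underline\omega$. By compactness, there is $c\in(0,1)$ such that
$$\Lambda_\omega\|Z_s\|^2\le(1-c)\|Z_s'\|^2\qquad\text{whenever }\omega=-\operatorname{Re}s\ge\underline\omega-c. \tag{22}$$

#### Step 3. No Other Trajectories

Take a complete closed-loop trajectory, and let
$$\omega^*=\sup\{\omega:e^{\omega t}u\in L^2(0,\infty;L^2)\}.$$
From $\dot V=\phi-m^2|\phi|-m^2aV$ we obtain both $\omega^*\ge\underline\omega$ and $\dot V+2\omega V\le-B_\omega(u)$. Fix $\omega\in[\underline\omega-c,\omega^*)$. Integration shows that $e^{\omega t}u\in L^2(0,\infty;H)$ and
$$\int_0^\infty e^{2\omega t}\big(\|u_x\|^2-\Lambda_\omega\|u\|^2\big)dt\le C\|u_0\|^2. \tag{23}$$

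On the line $s=-\omega+i\tau$, the Laplace transform $\hat u(s)\in H$ solves
$$s\hat u-\epsilon\hat u''-\hat u'-\lambda\hat u=u_0.$$
To construct a particular solution, let $A=-\epsilon\partial_x^2+\frac1{4\epsilon}-\lambda$, with a Dirichlet condition at $1$ and either a Dirichlet or a Neumann condition at $0$. Its eigenvalues are $\omega_{\eta_n}$, with $\eta_n=n\pi$ or $\eta_n=(n-\frac12)\pi$ respectively. These two spectra are at distance $\frac34\epsilon\pi^2$. Choose one whose distance from $\omega$ is at least $\frac38\epsilon\pi^2$, and put
$$R(s)=e^{-x/(2\epsilon)}(s+A)^{-1}\big(e^{x/(2\epsilon)}u_0\big).$$
Expanding in eigenfunctions and integrating in $\tau$, we get
$$\int_{\mathbb R}\|R'\|^2d\tau\le C\sup_n\frac{\eta_n^2}{|\omega_{\eta_n}-\omega|}\,\|u_0\|^2\le C(1+|\omega|)\|u_0\|^2.$$

The difference $\hat u-R$ is a multiple of $Z_s$. With $\Lambda=\max\{\Lambda_\omega,0\}$, inequality (22) gives
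$$\sqrt\Lambda\,\|\hat u\|\le\sqrt{1-c}\,\|\hat u'\|+(1+\sqrt\Lambda)\|R'\|.$$
After squaring,
$$\Lambda_\omega\|\hat u\|^2\le(1-\tfrac c2)\|\hat u'\|^2+C(1+|\omega|)\|R'\|^2.$$
Plancherel's theorem, (23) and (2) now yield
$$\int_0^\infty e^{2\omega t}\|u\|^2dt\le C(1+|\omega|)^2\|u_0\|^2, \tag{24}$$
where $C$ depends neither on $\omega$ nor on the trajectory.

Suppose that $\omega^*<\infty$. We use Datko's argument [4]. By monotone convergence, (24) holds at $\omega^*$, and it holds for every time shift of $u$. Thus
$$I(t):=\int_t^\infty e^{2\omega^*t'}\|u(t')\|^2dt'$$
satisfies $I\le-C'\dot I$ for some $C'>0$. Hence $I$ decays exponentially, which contradicts the definition of $\omega^*$.

So $\omega^*=\infty$. If $u\not\equiv0$, the left side of (24) grows at least exponentially in $\omega$, while the right side grows polynomially. Therefore $u\equiv0$.

#### Step 4. The Critical Gain

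Put $D=2\epsilon\|U_\eta'\|^2$, $g=\epsilon\eta\sin2\eta$ and $\varrho=1-e^{-1/\epsilon}$. Multiply the differential equation of $U_\eta$ by $2\epsilon U_\eta'$ and integrate. This gives
$$D-\tfrac12g=\tfrac12\sin^2\eta+\epsilon^2\eta^2\varrho. \tag{25}$$
The right side equals $(\frac12+\epsilon^2\eta^2\varrho)\sin^2\eta+\epsilon^2\eta^2\varrho\cos^2\eta$. Hence
$$D-\tfrac12g\ge|g|\sqrt{\tfrac12\varrho+\epsilon^2\eta^2\varrho^2}.$$
Moreover, $\epsilon\varrho=2\epsilon e^{-1/(2\epsilon)}\sinh\frac1{2\epsilon}\ge\sqrt{1-\varrho}$. If $g<0$, then $\eta>\pi/2$, so the radicand exceeds $\frac12$. We conclude that
$$-g<(2+2\sqrt2)D.$$
If $\lambda\le a/2$, then $\theta\ge-\phi+aV\ge D$. A root of (8) gives $-g=m^2\theta\ge m^2D$, and so requires $m^2<2+2\sqrt2$.

Conversely, let $\lambda=0$ and $\eta=\pi(1-\sqrt2\epsilon)$. As $\epsilon\to0$, (25) gives
$$g\sim-2\sqrt2\,\pi^2\epsilon^2,\qquad D\sim(2-\sqrt2)\pi^2\epsilon^2.$$
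Thus $-g/D\to2+2\sqrt2$. If $m^2<2+2\sqrt2$ and $\epsilon$ is small, the number $a=(-g/m^2-D)/\|U_\eta\|^2$ is positive, and (8) holds with this $a$. ∎

### D. Proof of Theorem 4

We show that, near a compactly supported state, the feedback would reduce the squared distance to that state at a fixed positive rate.

Write $V=\varkappa\|\cdot\|^2$ and fix a nonzero $\psi\in C_c^\infty(0,1)$. Constants may now depend on $\psi$. By (3), $Y:=V(u-\psi)$ satisfies $\dot Y=g+\Phi(u)$, where
$$\Phi(u)=\phi(u)-2\varkappa\big(\langle\lambda u+N(u),\psi\rangle-\epsilon\langle u_x,\psi_x\rangle\big).$$
Note that $\Phi(\psi)=0$. On bounded subsets of $L^2$, (2) gives
$$\Phi(u)\le-2\varkappa\epsilon\|u_x\|^2+C(1+\|u_x\|).$$

Suppose that $u_j\in H$ tends to $\psi$ in $L^2$ and $\Phi(u_j)\ge0$. Then $u_j$ is bounded in $H$, so it converges weakly in $H$ and uniformly. Weak lower semicontinuity of $\|u_x\|^2$ gives $\limsup\Phi(u_j)\le0$.

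Put $c_\psi=\frac12\alpha(V(\psi))$. There is therefore $\rho>0$ such that $\Phi(u)-\alpha(V(u))\le-c_\psi$ whenever $V(u-\psi)\le\rho$. Since $Q\ge\alpha(V)$, every trajectory satisfies
$$\dot Y\le-c_\psi+|Q+g|\qquad\text{while }Y\le\rho. \tag{26}$$

Because $Y\ge0$, a closed-loop trajectory with $Y(0)<\rho$ lasts at most $Y(0)/c_\psi$. This time is zero if $u_0=\psi$. The union over $\psi$ of the balls $\{V(u_0-\psi)<\rho\}$ is the required open dense set.

Now let $m\ge2$, and take any complete trajectory of finite cost with $Y(0)<\rho$. By (26), either $Y$ reaches $\rho$ or $\int|Q+g|=\infty$. In both cases $\int|Q+g|\ge\rho-Y(0)$. The Cauchy–Schwarz inequality, $\mathscr L\ge mQ/2$ and (6) give
$$(\rho-Y(0))^2\le\frac2{m^2}\,\mathcal J\,\big(\mathcal J-2mV(u_0)\big).$$
The left side is positive and does not depend on the control. Hence $W(u_0)>2mV(u_0)$. ∎

## III. Sliding between the Two Roots

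Theorems 3 and 4 cover the minimum-effort switching law $\kappa_s^*$ of [2]. That law jumps between $\pm m\sqrt\theta$ at $b=0$. One might try to recover solutions by filling in the jump, in the manner of Filippov, so that any $|v|\le m\sqrt\theta$ is allowed when $b=0$.

For the counter-convection plant, suppose that $a\ge2\lambda+1/(2\epsilon m^4)$. By (2), every $u\in H$ satisfies
$$u(0)^2\le2\epsilon m^2\|u_x\|^2+\frac{\|u\|^2}{2\epsilon m^2}\le m^2(-\phi+aV)\le m^2\theta.$$
Every solution of the insulated problem $u_x(0,t)=0$ is therefore a sliding solution. Existence is restored for all initial states.

Stability, however, can be lost. Let $\eta_*\in(\pi/2,\pi)$ solve $\tan\eta_*=-2\epsilon\eta_*$. Then $U_{\eta_*}'(0)=0$, so $e^{-\omega_{\eta_*}t}U_{\eta_*}$ is a sliding solution. If
$$\epsilon\eta_*^2<\lambda-\frac1{4\epsilon}<\epsilon\pi^2,$$
this solution grows exponentially, although the plant with $v=0$ is exponentially stable.

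## IV. Conclusion

For the two plants studied, the optimal cost exceeds the formal optimum $2mV$ on an open dense set. For the Burgers plant, attainment at a nonzero state requires an exact resonance. With linear $\alpha$ it never occurs, and the optimal cost has the explicit leading term of Theorem 2. For the counter-convection plant with linear $\alpha$, the scalar equation (8) decides whether attainment occurs at some nonzero state. It remains open whether the infimum $W$ is itself attained, and how it behaves for large states.
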